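# A parallel tree tensor network integrator of almost linear cost for power-law spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Schrödinger equation for a chain of $d$ spins $\frac12$ with bounded nearest-neighbor terms and couplings proportional to $|i-j|^{-\alpha}$. Every $\alpha\ge0$ is admitted, with Kac normalization if $\alpha\le1$. For product initial states and a fixed time interval, we prove that the full wave function can be computed to accuracy $d^{-k}$ in $O(d^{1+\eta})$ arithmetic operations, for any fixed $k$ and $\eta>0$. A randomized variant has the same guaranteed accuracy and takes expected time $O(d^\eta)$ on $d$ processors. We first show that the exact solution has tree tensor network approximations of rank $O(d^\eta)$. We then construct an integrator that finds such approximations. Its error bound is robust to small singular values and contains no model error.

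## 1. Introduction

A tree tensor network (TTN) stores a tensor of order $d$ by means of small tensors attached to the nodes of a tree. Several integrators for TTNs have error bounds that are robust to small singular values [7, 6, 15]. In the parallel basis update & Galerkin (BUG) integrator of Ceruti, Kusch, Lubich and Sulz [5], all nodes are advanced simultaneously. Its first test problem is a spin chain with couplings $|i-j|^{-\alpha}$, started in a product state.

Such a method is meant for large $d$. One hopes for work roughly proportional to $d$, and for a parallel time that hardly grows with $d$. The known error bounds do not give this. They presuppose that the vector field is almost tangential to the TTN manifold, they do not bound the ranks, and their constants depend on the norm of the Hamiltonian. The Hamiltonian itself has small TTN ranks up to a small error [4], but its exponential need not.

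In this paper we show that the hope is justified asymptotically. We consider product initial states, a fixed final time, and any $\alpha\ge0$, with Kac normalization for $\alpha\le1$. For any fixed $k\geq1$ and $\eta>0$ we give a TTN integrator that, for large $d$,

- approximates the wave function to accuracy $d^{-k}$, with no assumption on singular values or normal components,
- keeps all ranks of size $O(d^\eta)$, and
- *needs $O(d^{1+\eta})$ operations, or expected time $O(d^\eta)$ on $d$ processors.*

The exponent $1$ cannot be lowered, because the data have size proportional to $d$. The constants are large, and the result is a complexity bound rather than a practical recommendation.

For short-range chains, subpolynomial ranks and almost linear cost are due to Kuwahara, Alhambra and Anshu [14]. For power-law couplings with $\alpha>2$, Achutha, Kim, Kimura and Kuwahara [1] obtained quasi-polynomial cost. They asked for the optimal complexity and for an extension to $\alpha<2$. Kim et al. [12] reached polynomial cost for $\alpha>2$, with ranks of order $d^5/\varepsilon^4$ for accuracy $\varepsilon$. See [18, 22] for further recent work under decay assumptions. Decay alone cannot give our result, as Section 5 shows. For $\alpha<1$, slow growth of entanglement has been observed numerically [20] and explained semiclassically [16]. For the class considered here, we know of no earlier almost linear bound for any $\alpha$, and of no earlier polynomial bound for $\alpha\le1$.

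We use multipole expansions [10], the counting of excitations around a mean-field evolution [19], a variant of Kuwahara's bound on operator growth [13], and high-order splitting [21, 8]. Three further steps lead to almost linear cost. First, the multipole moments of large blocks commute up to scalars and small remainders. Sorting them reduces the Dyson series to $d^{o(1)}$ terms. Second, the long-range gates can be replaced by contractions of bounded rank. Third, a truncation that discards only flat or negligible tails of singular values is stable over many steps, and it can be done in parallel.

Section 2 describes the problem and its multipole form. Section 3 bounds the ranks of the exact solution. Section 4 presents the integrator with its error bound and cost. Section 5 discusses two examples.

## 2. Power-law spin chains and tree tensor networks

### 2.1. Tree tensor networks

Let $d=2^{\ell_*}$ and $L=\log d$. A *block* of level $\ell$ is a dyadic subinterval of $\{1,\dots,d\}$ of length $2^\ell$. The blocks are the nodes $\tau$ of the balanced binary tree.

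For $u\in(\mathbb C^2)^{\otimes d}$ and a set $A$ of sites, let $s_1\ge s_2\ge\dots$ be the singular values of the matricization of $u$ for the cut $A|A^c$, continued by zeros. We put
$$\operatorname{tail}_r(u,A)=\Big(\sum_{i>r}s_i^2\Big)^{1/2}.$$
An operator $O_A\otimes O_{A^c}$ is called *split*. A split contraction increases none of the $s_i$.

We need two facts from [9]. Every $u$ is within $(\sum_\tau\operatorname{tail}_r(u,\tau)^2)^{1/2}$ of a TTN with ranks at most $r$. For a TTN with ranks at most $r$, one *pass* up and down the tree yields the reduced Gram matrices and singular value decompositions at all nodes. A pass takes $O(dr^4)$ operations. Since nodes of equal level are treated independently, it takes time $O(r^4L)$ on $d$ processors.

We count operations in exact arithmetic. Elementary functions have unit cost, and dense matrix factorizations are charged their usual cubic cost.

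### 2.2. The Schrödinger equation

We study $\mathrm i\dot\psi=H\psi$, $\psi(0)=\psi_0$, with the time-independent Hamiltonian
$$H=\sum_{i=1}^{d-1}h_{i,i+1}+\frac1{\mathcal K}\sum_{i<j}\ \sum_{\mu,\nu\in\{x,y,z\}}J_{\mu\nu}\frac{\sigma_i^\mu\sigma_j^\nu}{|i-j|^\alpha},\qquad \mathcal K=\sum_{n=1}^dn^{-\alpha}.\tag{2.1}$$
Here $\sigma_i^\mu$ are the Pauli matrices at site $i$. For $\alpha>1$ the Kac factor $\mathcal K$ is bounded and can be absorbed in $J_{\mu\nu}$. Our assumptions are the following.

1. The exponent $\alpha\ge0$ is fixed. The $J_{\mu\nu}$ are real with $|J_{\mu\nu}|\le B$. The $h_{i,i+1}$ are arbitrary traceless Hermitian operators on the sites $i,i+1$, of norm at most $B$.
2. The initial value $\psi_0=\varphi_1\otimes\dots\otimes\varphi_d$ is a product of unit vectors.
3. The time interval $[0,T]$ is fixed.

Constants $C$ may depend on $\alpha,B,T$ and on other fixed parameters, but never on $d$.

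### 2.3. Multipole form

Two blocks $I<I'$ of equal length $b=2^\ell$ form an *admissible pair* if they are not adjacent but their parents are. At level $0$ we also admit adjacent sites. Each pair of sites $i<j$ lies in exactly one admissible pair.

For $\ell\ge1$ the centers of $I$ and $I'$ have distance $Db$ with $D\in\{2,3\}$. Let $\xi_i\in(-1,1)$ be the offset of $i$ from the center of its block, divided by $b/2$. Then
$$|i-j|^{-\alpha}=(Db)^{-\alpha}\sum_{m,m'\ge0}\binom{-\alpha}{m+m'}\binom{m+m'}{m}\frac{(-\xi_i)^m\xi_j^{m'}}{(2D)^{m+m'}}.$$
We include the nearest-neighbor couplings in level $0$, where only $m=m'=0$ occurs. This gives
$$H=H^{(1)}+\sum\lambda\,XX',\qquad X=b^{-1/2}\sum_{i\in I}\xi_i^m\sigma_i^\mu,\qquad X'=b^{-1/2}\sum_{j\in I'}\xi_j^{m'}\sigma_j^\nu.\tag{2.2}$$
The operator $H^{(1)}$ contains the single-site terms. The sum runs over the admissible pairs and over $m,m',\mu,\nu$. The coefficients are real and satisfy
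$$|\lambda|\le C\gamma_\ell\,(2/3)^{m+m'},\qquad\gamma_0=1,\quad\gamma_\ell=\frac{2^{\ell(1-\alpha)}}{\mathcal K}\ \ (\ell\ge1),\qquad\sum_\ell\gamma_\ell\le C.\tag{2.3}$$

## 3. Ranks of the exact solution

**Theorem 3.1** (Rank bound). *Let assumptions 1–3 hold, and let $k,\eta>0$. There is $C=C(\alpha,B,T,k,\eta)$ such that*
$$\operatorname{tail}_r(\psi(t),A)\le d^{-k}\qquad\text{for } r\ge Cd^\eta,$$
*for every interval $A$ and every $t\in[0,T]$.*

Since $A$ is any interval, the theorem also covers matrix product states. Its proof takes up this section.

### 3.1. Growth of operators

Expand an operator in Pauli strings, $Y=\sum_Sc_S\sigma_S$. We write $i\in S$ if the string acts on site $i$. The *degree* of $Y$ is the largest number of sites in a string that occurs. We set
$$\delta_i(Y)=\sum_{S\ni i}|c_S|,\qquad\hat\delta_i(Y)=\max_\mu\|[\sigma_i^\mu,Y]\|\le2\delta_i(Y).$$
For a finite family $P=(P_a)$ and $p\in\{1,2,\infty\}$, let $|P|_p$ and $[\![P]\!]_p$ be the $\ell^p$ operator norms of the matrices $(\delta_i(P_a))_{i,a}$ and $(\hat\delta_i(P_a))_{i,a}$. For a single operator these are the $\ell^p$ norms of a vector.

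A traceless $Y$ satisfies $\|Y\|\le|Y|_1$. In (2.2) we have $|X|_p\le b^{1/p-1/2}$ and $|XX'|_\infty\le1$, and hence $|H|_\infty\le C$.

**Lemma 3.2.** *For operators $Y,Z$ and a family $P$, the commutator $[Y,P]$ has degree at most $\deg Y+\deg P-1$, and*
$$|[Y,P]|_p\le2(\deg Y+\deg P)\,|Y|_\infty|P|_p,\qquad\|[Y,Z]\|\le2|Y|_2|Z|_2.$$

*Proof.* Only overlapping strings contribute to a commutator. This gives the degree bound and $\|[Y,Z]\|\le2\sum_i\delta_i(Y)\delta_i(Z)$. With $\Delta_{ij}(Y)=\sum_{S\ni i,j}|c_S|$ it also gives
$$\delta_i([Y,P_a])\le2\deg P\,|Y|_\infty\,\delta_i(P_a)+2\sum_j\Delta_{ij}(Y)\,\delta_j(P_a).$$
The matrix $\Delta(Y)$ is symmetric with row sums at most $\deg Y\,|Y|_\infty$, and this number bounds its $\ell^p$ operator norms. ∎

We say that a unitary $U$ has *action at most $G$* if it is the propagator of a piecewise continuous Hermitian $K(s)$ of degree at most $2$ with $\int|K(s)|_\infty\,ds\le G$. We call $U$ *uncoupled* for a cut if no string of $K(s)$ meets both sides. The next lemma follows the scheme of [13], with the seminorms $[\![\cdot]\!]_p$ in place of the operator norm.

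**Lemma 3.3.** *Let $U$ have action at most $G$, and let $\deg P\le D$ with $D\ge1$. Then*
$$U^*PU=\sum_{n\ge0}P^n,\qquad\deg P^n\le\kappa(D+n),\qquad[\![P^n]\!]_p\le\kappa\,2^{-n}|P|_p,$$
*where $\kappa\ge1$ depends only on $G$. If $U$ is uncoupled and $P$ acts on one side of the cut, then so do the families $P^n$.*

*Proof.* Let $K$ be Hermitian of degree at most $2$, let $g=|K|_\infty$, and let $\deg O\le n$. We first show that
$$\|[K,O]\|\le18gn\|O\|.\tag{3.1}$$
We may take $K$ traceless. Choose independent uniform directions $\nu_i\in\{x,y,z\}$. Keep the strings of $K$ that are products of the $\sigma_i^{\nu_i}$, multiplied by $3$ or $9$ according to their length. The resulting operator $K_\nu$ has mean $K$.

It is diagonal in a product basis, and flipping one spin changes its eigenvalue by at most $18g$. Hence $e^{\mathrm isK_\nu}Oe^{-\mathrm isK_\nu}$ is bounded by $\|O\|$ and has frequencies in $[-18gn,18gn]$. Bernstein's inequality and averaging give (3.1).

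Next, $\|[[\sigma_i^\mu,K],O]\|\le2\sum_j\Delta_{ij}(K)\hat\delta_j(O)$. Together with the Jacobi identity this yields
$$[\![\,[K,P]\,]\!]_p\le22gn[\![P]\!]_p\quad(\deg P\le n),\qquad\quad[\![U^*PU]\!]_p\le e^{4G}[\![P]\!]_p.$$
For the second bound, let $O(s)=U(t,s)^*OU(t,s)$. Then $[\sigma_i^\mu,O(s)]$ solves the same isometric equation as $O(s)$, with the inhomogeneity $-\mathrm i[[\sigma_i^\mu,K],O(s)]$. Gronwall's inequality gives the claim.

Divide $U$ into $j=\lceil88G\rceil$ pieces of action at most $1/88$. On families of degree at most $n$, the Dyson term of order $i$ of one piece has norm at most $\binom{n+i-1}{i}4^{-i}\le2^{n-i}$. Stopping at order $2n$ gives degree at most $3n$ and a relative error at most $2^{-n}$. The exact and the truncated maps have norms at most $2$ and $3$.

For every $n\ge D$, composition of the truncated maps therefore gives a family $P^{[n]}$ with
$$\deg P^{[n]}\le3^jn,\qquad[\![U^*PU-P^{[n]}]\!]_p\le3^j2^{-n}[\![P]\!]_p.$$
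All these maps preserve traces, so $P^{[n]}\to U^*PU$. In the uncoupled case they also preserve the side of the cut. Take $P^0=P^{[D]}$, $P^n=P^{[D+n]}-P^{[D+n-1]}$ and $\kappa=3^{j+1}$. ∎

### 3.2. Fluctuation bounds

Let $n_i=I-\varphi_i\varphi_i^*$ act on site $i$. The number of excitations is $\mathcal N=\sum_in_i=\mathcal N_A+\mathcal N_{A^c}$. Let $\Pi_M$ be the projection onto $\mathcal N\le M$. An operator of degree $D$ changes $\mathcal N$ by at most $D$.

**Lemma 3.4.** *Let $Y$ and the members of the families $P,P'$ have zero expectation in $\psi_0$. Let $P$ act on $A$ and $P'$ on $A^c$. Then*
$$\|Y\|\le2[\![Y]\!]_1,\qquad\|\Pi_MY\Pi_M\|\le4\sqrt M\,[\![Y]\!]_2,$$
$$\Big\|\Pi_M\sum_a\lambda_aP_aP'_a\,\Pi_M\Big\|\le16M\,\|\lambda\|_2\,[\![P]\!]_2[\![P']\!]_2.$$

*Proof.* Let $\mathcal E_i$ take the partial expectation in $\varphi_i$. It is a contraction, and it fixes $\frac14(Y+\sum_\mu\sigma_i^\mu Y\sigma_i^\mu)$. Hence $\|Y-\mathcal E_iY\|\le2\hat\delta_i(Y)$. We have $Y=\sum_iY_i$ with $Y_i=\mathcal E_1\cdots\mathcal E_{i-1}(Y-\mathcal E_iY)$, which gives the first bound.

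Since $(I-n_i)Y_i(I-n_i)=0$, we can write
$$Y=Y^-+(Y^+)^*,\qquad Y^-=\sum_iY_in_i,\qquad Y^+=\sum_i(I-n_i)Y_i^*n_i.$$
Here $\|Y^\pm\chi\|\le2\sum_i\hat\delta_i(Y)\|n_i\chi\|$, which gives the second bound. For the family $P$ it gives
$$\sum_a\|P_a^\pm\chi\|^2\le4[\![P]\!]_2^2\,\langle\chi,\mathcal N_A\chi\rangle.\tag{3.2}$$
The same holds for $P'$ with $\mathcal N_{A^c}$. Since $\mathcal N_A$ commutes with $P_b'^\pm$, we obtain
$$\sum_{a,b}\|P_a^\pm P_b'^\pm\chi\|^2\le16[\![P]\!]_2^2[\![P']\!]_2^2\,\langle\chi,\mathcal N_A\mathcal N_{A^c}\chi\rangle.\tag{3.3}$$
For unit vectors $\chi,\chi'$ in the range of $\Pi_M$, split $\sum_a\lambda_a\langle\chi',P_aP'_a\chi\rangle$ into four sums. Apply the Cauchy–Schwarz inequality, with (3.3) for equal signs and (3.2) for mixed signs. Each sum is at most $4M\|\lambda\|_2[\![P]\!]_2[\![P']\!]_2$. ∎

Now fix $U$ of action at most $G$. We write $Y^\circ=Y-\langle U\psi_0,YU\psi_0\rangle$ and call $Y$ *centered* if $Y=Y^\circ$. A *factor* of degree $D$ and size $z(M)$ is one of the following.

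- A centered operator $Y$ of degree at most $D$, where $D\ge1$. Its size is $z(M)=\sqrt M\,|Y|_2$.
- If $U$ is uncoupled, a sum $\sum_a\lambda_aP_aP'_a$ with centered families on $A$ and $A^c$. Their degrees are at most $D'\geq1$ and $D''\ge1$, with $D=D'+D''$. Its size is
$$z(M)=\min\big(M\|\lambda\|_2|P|_2|P'|_2,\ \|\lambda\|_1|P|_1|P'|_1\big).$$

**Lemma 3.5.** *Let $Z_1,\dots,Z_n$ be factors of degrees $D_i$ and sizes $z_i$. For $M\ge M_0+\sum_iD_i$ and $0\le\omega\le1/(4\kappa)$,*
$$\|e^{\omega\mathcal N}U^*Z_1\cdots Z_nU\,\Pi_{M_0}\|\le e^{\kappa\omega M}\prod_{i=1}^nCz_i(M),$$
*where $C$ depends only on $G$.*

*Proof.* Apply Lemma 3.3 and subtract from each term its expectation in $\psi_0$. By Lemma 3.4, $U^*Z_iU=\sum_{j\geq0}Z_i^j$ with
$$\deg Z_i^j\le\kappa(D_i+j),\qquad\|\Pi_{M'}Z_i^j\Pi_{M'}\|\le C(j+1)2^{-j}z_i(M')\quad\text{for all }M'.$$
Put $\bar\jmath=\sum_i j_i$. In $Z_1^{j_1}\cdots Z_n^{j_n}\Pi_{M_0}$ the number of excitations never exceeds $M'=\kappa(M+\bar\jmath)$. We have $z_i(M')\le\kappa(1+\bar\jmath/M)z_i(M)$. Since $n\le M$,
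$$(1+\bar\jmath/M)^n\le4^ne^{\bar\jmath/4},\qquad e^{\omega M'}\le e^{\kappa\omega M}e^{\bar\jmath/4}.$$
The claim follows because $\sum_j(j+1)2^{-j}e^{j/2}$ converges. ∎

In particular, every $X$ of degree one with $|X|_2\le1$ satisfies
$$\|(X^\circ)^nU\psi_0\|\le C(G,n).\tag{3.4}$$

### 3.3. Mean-field evolution across a cut

Fix an interval $A$. Let $V=\sum V_{ab}\sigma_a\sigma_b$ be the part of $H$ that couples $A$ and $A^c$, where an index $a$ denotes a site together with a direction. We define $W(t)$ by $W(0)=I$ and
$$\mathrm i\dot W=H_{\rm mf}W,\qquad H_{\rm mf}=H-\sum V_{ab}(\sigma_a-x_a)(\sigma_b-x_b),\qquad x_a=\langle\psi_0,W^{-1}\sigma_aW\psi_0\rangle.$$
This vector field is tangent to the unitary group, so $W(t)$ exists for all real $t$. It is uncoupled and hence split. With a constant $g\ge|H|_\infty$, its action is at most $gT$ for $t\in[0,T]$.

**Lemma 3.6.** *Let $\rho=1/(36g)$ and $E(s)=W(t_0+s)W(t_0)^{-1}$ with real $t_0$. For a family $X$ of degree one and $|s|<\rho$,*
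$$E(s)^{-1}XE(s)=\sum_{j\ge0}(s/\rho)^jX^{(j)},\qquad\deg X^{(j)}\le j+1,\qquad|X^{(j)}|_p\le2|X|_p.$$
*If $X$ acts on one side of the cut, then so does $X^{(j)}$.*

*Proof.* The differential equation is holomorphic in $W$. Consider an open complex disc of radius at most $\rho$ about $t_0$ on which the solution exists with all $|x_a|<2$. There $|H_{\rm mf}|_\infty\le2g$.

By Lemma 3.2, the Dyson term of order $i$ of $E(s)^{-1}XE(s)$ has degree at most $i+1$ and seminorm at most $(12g|s|)^i|X|_p$. The sum is at most $\frac32|X|_p$. Taking $X=\sigma_a$ and $p=1$ shows that $|x_a|\le\frac32$.

Moreover, $W$ and $W^{-1}$ stay bounded, since they solve linear equations with bounded coefficients. So the solution extends, with $|x_a|<2$, to a larger disc. It therefore exists on the closed disc of radius $\rho$. Only the Dyson terms of order $i\le j$ contribute to $X^{(j)}$, and Cauchy's estimate completes the proof. ∎

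### 3.4. Low-rank approximation over a short time

The vector $W(t)^*\psi(t)$ is propagated from $t_0$ to $t_0+s$ by the unitary
$$S=W(t_0+s)^*e^{-\mathrm isH}W(t_0).$$

**Proposition 3.7.** *There is $t_*>0$, depending only on $\alpha,B,T$, with the following property. Let $c_0\ge1$ and $k,\eta>0$ be fixed, and put $M_0=c_0L$. For all sufficiently large $d$, uniformly in $A$, $t_0\in[0,T]$ and $s\in[0,t_*]$:*

(i) *$\|(I-\Pi_{c_1L})S\,\Pi_{M_0}\|\le d^{-k}$ with a constant $c_1\ge1$.*

(ii) *$\|(S-\widetilde S)\Pi_{M_0}\|\le d^{-k}$ for a sum $\widetilde S$ of at most $d^\eta$ split operators.*

*Proof.* We use Lemma 3.5 with $U=W(t_0)$ and proceed in four steps.

**1. The generator.** On each level, only a bounded number of admissible pairs meet both $A$ and $A^c$. We split their moments into the parts on $A$ and on $A^c$. By (2.2), $V$ is then a sum of a bounded number of series
$$\sum_{m,m'}\sum_\ell\lambda_\ell X_\ell X'_\ell,$$
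where the dependence on $m,m'$ is suppressed. Here $X_\ell$ acts on $A$ and $X'_\ell$ on $A^c$. Each is supported in one block of level $\ell$ and has $\delta_i\le2^{-\ell/2}$. The vectors $\delta(X_\ell)$ and $\delta(X_{\ell'})$ have inner product at most $2^{-|\ell-\ell'|/2}$. Hence $|(X_\ell)_\ell|_2\le3$, and likewise for $X'$.

The generator of $S$ is $U^*\widetilde V(s)U$ with $\widetilde V=E^*(H-H_{\rm mf})E$. It arises from $V$ on replacing each $X$ by $(E^*XE)^\circ$. By Lemma 3.6, for $s\le\rho/2$ it is a sum of *terms* $f(s)YY'$ with
$$Y=\tfrac12\big(X_\ell^{(j)}\big)^\circ,\qquad Y'=\tfrac12\big(X_\ell'^{(j')}\big)^\circ,\qquad|f(s)|\le C\gamma_\ell\,(2/3)^{m+m'+j+j'}.$$
We call $Y$ and $Y'$ *letters*. They do not depend on $s$ and satisfy
$$|Y|_1\le2^{\ell/2},\qquad|Y|_2\le1,\qquad|Y|_\infty\le2^{-\ell/2}.\tag{3.5}$$

A term is *strong* if $\alpha<1$ and $\ell>\ell_*/2$, and *weak* otherwise. Its *cost* is $c=2+m+m'+j+j'$, increased by $\ell_*-\ell$ if it is strong. The cost bounds the sum of the degrees of its two letters. Both letters inherit the cost and the type of their term.

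We group the terms into factors. Each strong term is a factor. The weak terms that differ only in $\ell$ form two factors, one for $2^\ell\le\sqrt L$ and one for $2^\ell>\sqrt L$. There are at most $Cc^4$ factors of cost $c$. For some $\beta=\beta(\alpha)>0$ and all $M\ge L$, their sizes satisfy
$$z(M)\le CMe^{-\beta c}\quad\text{(strong)},\qquad z(M)\le CMe^{-\beta c}L^{-\beta}\quad\text{(weak)}.\tag{3.6}$$

For strong factors this follows from $\gamma_\ell\le2^{-(1-\alpha)(\ell_*-\ell)}$. For the first weak factor it follows from $|P|_1|P'|_1\le\sqrt L\le ML^{-1/2}$. For the second we use the $\ell^2$ bound. Over the levels involved, $(\sum\gamma_\ell^2)^{1/2}$ is
$$O(L^{-(\alpha-1)/2})\ \text{ if }\alpha>1,\qquad O(L^{-1/2})\ \text{ if }\alpha=1,\qquad O(d^{-(1-\alpha)/2})\ \text{ if }\alpha<1.$$

**2. Truncation of the Dyson series.** Expand $S$ into time-ordered products of factors. Consider a product of $n$ factors with total cost $\bar c$, of which $n_w$ are weak. Put $M=M_0+\bar c$ and $\omega=\min(\beta,1)/(4\kappa)$. By Lemma 3.5 and (3.6), it contributes to $\|e^{\omega\mathcal N}S\,\Pi_{M_0}\|$ at most
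$$\frac{(Ct_*M)^n}{n!}\,e^{\beta M/4}e^{-\beta\bar c}L^{-\beta n_w}\le e^{\beta M_0/2}(C't_*)^n\,e^{-\beta\bar c/2}L^{-\beta n_w}.$$
We used $M^n/n!\le(4/\beta)^ne^{\beta M/4}$.

Fix $t_*\le\rho/2$ so small that $C't_*\sum e^{-\beta c/4}\le\frac12$, where the sum is over all factors. This choice does not involve $c_0,k,\eta$. The contributions, each multiplied by $e^{\beta\bar c/4}L^{\beta n_w}$, then sum to at most $2e^{\beta M_0/2}$.

In particular $\|e^{\omega\mathcal N}S\,\Pi_{M_0}\|\le2e^{\beta M_0/2}$, which proves (i). Moreover, there is a constant $c_2\geq1$ such that, with an error of at most $d^{-k}/2$, we may keep only the products with
$$\bar c\le c_2L,\qquad n_w\le c_2L/\log L.\tag{3.7}$$
We expand these products into words of $2n\le c_2L$ letters. By (2.3), the coefficients of the words with $2n$ letters have absolute sum at most $C^n/n!$.

**3. Sorting the words.** Fix $\epsilon\in(0,\frac18]$. A letter is *wide* if $2^{\ell/2}\ge L^{1/\epsilon}$, and *narrow* otherwise. We order the wide letters arbitrarily and let them precede all narrow letters.

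In a word, take the leftmost adjacent pair $ZY$ in which $Y$ is wide and strictly precedes $Z$. Substitute
$$ZY=YZ+\langle U\psi_0,[Z,Y]U\psi_0\rangle+[Z,Y]^\circ.$$
We call the three alternatives an exchange, a contraction and a bracket. The operator $[Z,Y]^\circ$ counts as a new narrow letter. We repeat the substitution in every branch until the word is sorted or $v_*$ brackets have been formed. Branches of the latter kind are discarded. The process terminates, because each substitution removes an inversion or shortens the word.

The total degree never exceeds $c_2L$. By Lemma 3.2 and (3.5), a contraction has modulus at most $2|Z|_2$, and
$$|[Z,Y]^\circ|_2\le2c_2L^{1-1/\epsilon}|Z|_2.$$
By Lemma 3.5, a branch with $u$ contractions and $v_*$ brackets therefore contributes at most
$$2^u\,(2c_2L^{1-1/\epsilon})^{v_*}(CL)^{n-u}.$$

To count these branches, label the letters by their initial positions, and give a bracket the label of $Z$. An ordered pair of labels is treated at most once in a branch. Indeed, after an exchange, $Z$ can pass $Y$ only once $Y$ has ceased to be wide. A branch is determined by the sets of pairs at which contractions and brackets occur. So there are at most $(c_2L)^{2u+2v_*}/u!$ such branches.

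Summing over $u$ and over all words, we bound the discarded part by
$$\sum_n\frac{(CL)^n}{n!}\sum_u\frac{(CL)^u}{u!}\,(CL^{3-1/\epsilon})^{v_*}\le e^{CL}L^{-v_*/(2\epsilon)}$$
for large $d$, with $C$ independent of $\epsilon$. This is at most $d^{-k}/2$ for
$$v_*=\lceil c_3\epsilon L/\log L\rceil,$$
where $c_3$ is also independent of $\epsilon$. Let $\widetilde S$ be the remaining sum. Every letter acts on one side of the cut, and $U$ is split. So each sorted word gives a split operator.

**4. Counting the sorted words.** A sorted word consists of a multiset of wide letters followed by a word of narrow letters. By (3.7), its original letters have total cost at most $2c_2L$, and at most $n_1=2c_2L/\log L$ of them are weak.

There are at most $Cc^4$ strong letters and $CLc^3$ weak letters of cost $c$. With $x=1/\log L$, the number of possible multisets is therefore at most
$$e^{2\epsilon c_2L}\,x^{-n_1}\prod_{\rm strong}(1-e^{-\epsilon c})^{-1}\prod_{\rm weak}(1-xe^{-\epsilon c})^{-1}\le e^{2\epsilon c_2L+o(L)}.$$
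Here the first product is at most $C_\epsilon$, the second is at most $e^{C_\epsilon xL}$, and $n_1\log\log L=o(L)$.

For large $d$, the original narrow letters are weak and belong to $O(\epsilon^{-1}\log L)$ levels. The number of sequences that they can form is at most
$$e^{2\epsilon c_2L}\sum_{n\le n_1}\Big(\sum_{\rm narrow}e^{-\epsilon c}\Big)^n\le e^{2\epsilon c_2L}\sum_{n\le n_1}(C_\epsilon\log L)^n=e^{2\epsilon c_2L+o(L)}.$$

The narrow part of a sorted word arises from such a sequence by at most $2v_*$ operations. Each inserts a wide letter or forms a bracket with one. There are $O(L^5)$ letters of cost at most $c_2L$ and $O(L)$ positions. This gives at most $L^{14v_*}$ possibilities for large $d$.

Altogether there are at most $\exp\big((4c_2+14c_3)\epsilon L+o(L)\big)$ sorted words. A sufficiently small $\epsilon$ proves (ii). ∎

*Proof of Theorem 3.1.* Divide $[0,t]$ into $n=\lceil T/t_*\rceil$ equal intervals, and apply Proposition 3.7 with $k+1$ and $\eta/n$. Let $\widehat\Pi$ be the projection onto $\mathcal N_A\le c_1L$, $\mathcal N_{A^c}\le c_1L$. It is split, and $\Pi_{c_1L}\le\widehat\Pi\le\Pi_{2c_1L}$. Hence
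$$\|(S-\widehat\Pi\widetilde S)\Pi_{c_0L}\|\le2d^{-k-1}.$$
We start from $\psi_0$ with $c_0=1$, and use $2c_1$ as the value of $c_0$ on the next interval.

After $n$ intervals we have a vector of rank at most $d^\eta$ for the cut, within $(1+2d^{-k-1})^n-1$ of $W(t)^*\psi(t)$. This error is at most $d^{-k}$ for large $d$, and $W(t)$ is a split unitary. The remaining values of $d$ are covered by the constant $C$. ∎

## 4. Parallel tree tensor network integrator

### 4.1. Formulation of the algorithm

Given $k\ge1$ and $0<\eta\le1$, we set
$$\zeta=\eta/20,\qquad h=T/\lceil d^\zeta\rceil,\qquad\vartheta=d^{-k-3},\qquad r_0=\lceil d^{4\zeta}\rceil,\tag{4.1}$$
and fix an even order $q\ge4(k+4)/\zeta$.

**Layers.** In (2.2) we drop the terms with $m+m'>CL$, where $C$ is chosen so that $H$ changes by at most $\vartheta$ in norm. We group the other terms by $\ell$, $m$, $m'$, $\mu$, $\nu$, the distance of the two blocks, and the block index of $I$ modulo $4$. Together with $H^{(1)}$, this gives $O(L^3)$ *layers* $H_\iota$. The terms of a layer act on disjoint intervals, and $\sum_\iota|H_\iota|_\infty\le C$ by (2.3).

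**Splitting.** Suzuki's formula $\Phi_h$ of order $q$ [21] is a product of exponentials $e^{-\mathrm isH_\iota}$ with $|s|\le h$. Each layer occurs a number of times that depends only on $q$. The commutator bound of [8] states that
$$\big\|\Phi_h-e^{-\mathrm ih\sum_\iota H_\iota}\big\|\le C_q\,h^{q+1}\sum_{\iota_0,\dots,\iota_q}\big\|[H_{\iota_q},\dots[H_{\iota_1},H_{\iota_0}]\dots]\big\|.$$
By Lemma 3.2 with $p=1$ and $|H_\iota|_1\le d|H_\iota|_\infty$, the last sum is at most $Cd$. Hence
$$\|\Phi_h^n\psi_0-\psi(t_n)\|\le C\vartheta,\qquad t_n=nh\le T.\tag{4.2}$$

**Gates.** The exponential of a layer other than $H^{(1)}$ is a product of commuting gates $e^{-\mathrm i\theta XX'}$ with $|\theta|\le Ch$. To replace them by operators of bounded rank, we use a trigonometric polynomial $\Gamma$, depending only on $q$, with
$$|\Gamma(x,y)|\le1,\qquad|\Gamma(x,y)-e^{-\mathrm ixy}|\le C(x^{2q}+y^{2q})\qquad\text{on }\mathbb R^2.\tag{4.3}$$

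It is constructed as follows. Take the Taylor polynomial of degree $2q-1$ of $e^{-\mathrm i\arcsin u\arcsin v}$, and call its value at $(u,v)=(\sin x,\sin y)$ $\Gamma_0(x,y)$. The function $w=\frac12(\sin^{2q}\frac x2+\sin^{2q}\frac y2)$ is comparable to $x^{2q}+y^{2q}$ on $[-\pi,\pi]^2$. So $|\Gamma_0|\le1+nw$ for some integer $n$, and $\Gamma=\Gamma_0(1-w)^n$ satisfies (4.3).

The integrator starts from $\psi_0$ and runs through the exponentials of the splitting. Those of $H^{(1)}$ are applied exactly at the leaves. For any other layer, a *substep* from the current TTN $y$ has three parts.

1. **Center:** For all gates (*in parallel*), compute $x=\langle y,Xy\rangle$ and $x'=\langle y,X'y\rangle$.
2. **Augment:** For all gates (*in parallel*), multiply $y$ by
$$e^{-\mathrm i\theta(x'X+xX'-xx')}\;\Gamma\big(|\theta|^{1/2}(X-x),\ \operatorname{sign}(\theta)\,|\theta|^{1/2}(X'-x')\big).\tag{4.4}$$
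3. **Truncate:** Apply the truncation $\Theta$ of Section 4.2.

With $e^{-\mathrm ixy}$ in place of $\Gamma$, formula (4.4) would be the exact gate. Since $X$ and $X'$ commute, (4.4) is a contraction.

Exponentials of $X$ and $X'$ are tensor products of single-site matrices. So (4.4) is a sum of a bounded number of such products. At most two gates of a layer cross a given node, and the node only has to carry their two summation indices. The augmentation thus multiplies the ranks by a constant and is done independently at every node. The centers are sums of single-site expectations and are obtained with $O(1)$ passes.

### 4.2. Rank truncation

The standard estimate for truncation to a prescribed rank allows the error to grow by a factor of order $\sqrt d$ in each substep. Soft thresholding is nonexpansive [2], but its rank estimates lose powers of $d$. Neither loss is affordable here.

We use instead that a tail with many comparable singular values is nearly orthogonal to every matrix of low rank. Related uses of surplus rank for matrices appear in [11, 17]. The random selection below is modeled on parallel algorithms for set cover [3].

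An index $r$ is *flat* for $y$ at the node $\tau$ if
$$r_0\,s_{r+1}^2\le\operatorname{tail}_r(y,\tau)^2.$$
Put $\Lambda=\ell_*+1$, $r_1=\lceil2r_0\log(1/\vartheta)\rceil$ and $j_*=\lceil16\Lambda\log(1/\vartheta)\rceil$. The truncation $\Theta$ treats the levels one after another, each in the following way.

**Parallel variant.** For $j=1,\dots,j_*$ perform one round:

1. **Find flat tails:** A node $\tau$ of the level is *active* if it has a flat index $r\in[jr_1,(j+1)r_1)$. Let $P_\tau$ project onto its first $r$ left singular vectors, and put $w_\tau=\|P_\tau^\perp y\|^2$. Let $w$ be the sum of these numbers.
2. **Select:** Draw $m$ uniformly from $\{1,2,4,\dots,d\}$. Put each active node into a set $\mathcal S$ independently with probability $1/m$, and let $P=\prod_{\tau\in\mathcal S}P_\tau$. Repeat the draw until
$$\sum_{\tau\in\mathcal S}w_\tau\le32\Lambda\,\|P^\perp y\|^2\qquad\text{and}\qquad\sum_{\tau\text{ active}}\|P_\tau^\perp Py\|^2\le\Big(1-\frac1{8\Lambda}\Big)w.\tag{4.5}$$
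3. **Project:** Replace $y$ by $Py$.

After the last round, truncate all nodes of the level to rank $(j_*+1)r_1$.

**Sequential variant.** Visit the nodes of the level from left to right. Whenever the current tensor has a flat index $r\in[r_1,2r_1)$ at the node, truncate that node to rank $r$. Afterwards, truncate all nodes of the level to rank $2r_1$. This variant is deterministic.

**Theorem 4.1** (Stability of the truncation). *Let $\|y\|\le1$. For both variants, $\Theta(y)$ has norm at most $1$ and ranks at most $Cr_0L^3$. For every TTN $u$ with ranks at most $r\le r_0/(64\Lambda)$,*
$$\|\Theta(y)-u\|\le\exp(CL^4r/r_0)\,\big(\|y-u\|+Cd\vartheta\big).$$
*The parallel variant takes an expected number of $O(L^4)$ passes. The sequential variant takes the work of $O(L)$ passes.*

*Proof.* The bounds on the norm and the ranks hold by construction. We consider stability, the final truncation of a level, and the cost in turn.

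**1.** In a round, order $\mathcal S$ and put $Q_\tau=P_\tau^\perp\prod_{\tau'<\tau}P_{\tau'}$. These are mutually orthogonal projections with sum $P^\perp$. Each $Q_\tau$ is split for the cut at $\tau$, so $Q_\tau u$ has rank at most $r$ there.

Let $a_\tau$ be the largest singular value of $Q_\tau y$ at $\tau$. Flatness gives $r_0a_\tau^2\le w_\tau$, and so by (4.5)
$$r_0\sum_\tau a_\tau^2\le32\Lambda\,\|P^\perp y\|^2.\tag{4.6}$$
In the sequential variant, let $P$ be the product of all projections at flat indices on the level. Then $Q_\tau y$ is exactly the tail discarded at $\tau$. Thus $r_0a_\tau^2\le\|Q_\tau y\|^2$, and (4.6) holds again.

With $\varrho=32\Lambda r/r_0\le\frac12$, the Cauchy–Schwarz inequality gives
$$|\langle P^\perp y,u\rangle|\le\sum_\tau a_\tau\sqrt r\,\|Q_\tau u\|\le\sqrt\varrho\,\|P^\perp y\|\,\|P^\perp u\|.$$
Therefore
$$\|Py-u\|^2=\|y-u\|^2-\|P^\perp y\|^2+2\operatorname{Re}\langle P^\perp y,u\rangle\le\|y-u\|^2+\varrho\,\|P^\perp u\|^2.$$
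Since $\|P^\perp u\|\le\|Py-u\|$, we obtain $\|Py-u\|\le e^{\varrho}\|y-u\|$. There are $O(L^3)$ rounds in total, which accounts for the exponential factor.

**2.** At an index that is not flat, the squared tail decreases at least by the factor $1-1/r_0$. So a node that is inactive in round $j$ has $\operatorname{tail}_{(j+1)r_1}\le\vartheta$, and later projections do not increase this tail.

Let $F_j$ be the sum of $\operatorname{tail}_{jr_1}(y,\tau)^2$ over the level at the start of round $j$. By (4.5),
$$F_1\le d,\qquad F_{j+1}\le\Big(1-\frac1{8\Lambda}\Big)F_j+d\vartheta^2.$$
Hence $F_{j_*+1}\le9\Lambda d\vartheta^2$, and the final truncation of the level changes $y$ by at most $3\sqrt{\Lambda d}\,\vartheta$. In the sequential variant the change is at most $\sqrt d\,\vartheta$. The sum over all levels is at most $Cd\vartheta$.

**3.** If $w=0$, every draw is accepted. Otherwise, for a set $Z$ of active nodes let
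$$\pi(Z)=\Big\|\prod_{\tau\in Z}P_\tau^\perp\prod_{\tau\text{ active},\ \tau\notin Z}P_\tau\;y\Big\|^2.$$
Then $w=\sum_Z|Z|\pi(Z)$, and
$$\|P^\perp y\|^2=\sum_{Z\cap\mathcal S\ne\emptyset}\pi(Z),\qquad\sum_{\tau\text{ active}}\|P_\tau^\perp Py\|^2=\sum_{Z\cap\mathcal S=\emptyset}|Z|\pi(Z).$$
For one of the $\Lambda$ values of $m$, the sets with $m\le|Z|<2m$ have total mass at least $w/(2m\Lambda)$. Suppose that this value is drawn.

Each of these sets meets $\mathcal S$ with probability at least $1-1/e$. So, with probability at least $\frac12$, a quarter or more of their mass is met. By Markov's inequality, $\sum_{\tau\in\mathcal S}w_\tau\le4w/m$ with probability at least $\frac34$. The two events together imply (4.5).

A draw is thus accepted with probability at least $1/(4\Lambda)$, and it is tested with $O(1)$ passes. In the sequential variant, moving the orthogonality center along a level takes $O(d)$ local factorizations. ∎

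### 4.3. Comparison to the parallel BUG integrator

Both methods enlarge the ranks by a bounded factor and then truncate, and neither inverts singular values. The integrator of [5] solves projected differential equations and applies to general vector fields. Its error bound contains the normal component of the vector field, which need not be small. For example, with pure $\sigma^x\sigma^x$ couplings and all spins up, $H\psi_0$ is orthogonal to the tangent space of the rank-one manifold at $\psi_0$.

The present method is tied to the form (2.2) and approximates the unprojected flow. Theorem 4.1 lets us compare it directly with low-rank approximations of the solution. It needs no step rejection.

### 4.4. Robust error bound and cost

Let $u_0=\psi_0,u_1,u_2,\dots$ be the states produced by the exact exponentials of the splitting. There are $O(d^\zeta L^3)$ of them up to time $T$. Each has the form $U\psi_0$ with $U$ of bounded action, so (3.4) applies. The same is true after any subset of the gates of a layer.

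**Lemma 4.2.** *Each $u_\nu$ is within $Cd\vartheta$ of a TTN with ranks at most $Cd^{2\zeta}$.*

*Proof.* Fix a node $A$. By (4.2) and Theorem 3.1, the state at the beginning of the current time step is within $C\vartheta$ of a vector of rank at most $Cd^\zeta$ at $A$. Of the gates applied since then, all but $O(L^3)$ are split.

In each remaining gate, decompose $X$ and $X'$ into their parts on $A$ and $A^c$. Center these four commuting operators in the state on which the gate acts. Doing so separates off a split unitary. Then clip their spectra to $[-h^{-1/4},h^{-1/4}]$.

By (3.4) with $n=q$, the clipping changes the result of the gate by at most $Ch^{q/4}$. The modified gates are unitary, so the total change is at most $CL^3h^{q/4}\le C\vartheta$.

Each modified exponent is a sum of four split operators of norm at most $Ch^{1/2}$. Expand all these exponentials and keep the products of total order less than $q$. The error is at most $C(L^3h^{1/2})^q\le C\vartheta$, and at most $(CL^3)^q$ split operators remain.

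Hence $\operatorname{tail}_r(u_\nu,A)\le C\vartheta$ for $r\ge Cd^{2\zeta}$. The first fact of Section 2.1 completes the proof. ∎

We can now prove the main result.

**Theorem 4.3** (Error bound and cost). *Let assumptions 1–3 hold, let $k\ge1$ and $0<\eta\le1$, and choose the parameters (4.1). For $d\ge d_0$, the approximations $y^n$ at the times $t_n=nh\le T$ have ranks at most $Cd^\eta$ and satisfy*
$$\|y^n-\psi(t_n)\|\le d^{-k}.$$
*With the sequential truncation, the integrator is deterministic and uses at most $Cd^{1+\eta}$ operations. With the parallel truncation, the rank and error bounds hold for every outcome of the draws, and the expected time on $d$ processors is at most $Cd^\eta$. The constants $C$ and $d_0$ depend only on $\alpha,B,T,k,\eta$.*

*Proof.* Let $y_\nu$ be the numerical counterpart of $u_\nu$, and put $e_\nu=\|y_\nu-u_\nu\|$. All operators applied to the numerical solution are contractions, so $\|y_\nu\|\le1$.

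Suppose that $e_{\nu-1}\le1/d$. Since $\|X\|\le\sqrt d$, the centers $x,x'$ differ by at most $1$ from the expectations in $u_{\nu-1}$. By (4.3) and (3.4), the operator (4.4) and the exact gate differ on $u_{\nu-1}$ by at most
$$Ch^q\big(\|(X-x)^{2q}u_{\nu-1}\|+\|(X'-x')^{2q}u_{\nu-1}\|\big)\le Ch^q.$$
A layer has at most $d$ gates. They act on disjoint sets of sites and are contractions. So the augmented TTN is within $e_{\nu-1}+Cdh^q$ of $u_\nu$.

We apply Theorem 4.1 with $u$ the TTN of Lemma 4.2. Here $r/r_0\le Cd^{-2\zeta}$, so its hypothesis holds for large $d$, and
$$e_\nu\le\exp(CL^4d^{-2\zeta})\,(e_{\nu-1}+Cd\vartheta).$$
Over $O(d^\zeta L^3)$ substeps the product of the exponential factors stays bounded. Therefore
$$e_\nu\le Cd^{1+\zeta}L^3\vartheta\le\tfrac12d^{-k}$$
for large $d$. This closes the induction and, with (4.2), proves the error bound.

All ranks, including the augmented ones, are $O(d^{4\zeta}L^3)$. A pass therefore takes $O(d^{1+16\zeta}L^{12})$ operations, or parallel time $O(d^{16\zeta}L^{13})$. By Theorem 4.1, the integration amounts to $O(d^\zeta L^7)$ passes, in expectation for the parallel variant. Since $17\zeta<\eta$, the cost bounds follow. ∎

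## 5. Examples

### 5.1. The long-range Ising model

With $\hat n_i=(I+\sigma_i^z)/2$, the spin Hamiltonian used in [5] is
$$H=\Omega\sum_i\sigma_i^x+\Delta\sum_i\hat n_i+V\sum_{i\ne j}\frac{\hat n_i\hat n_j}{|i-j|^\alpha}.$$
For $\alpha>1$ and fixed $\Omega,\Delta,V$, it satisfies assumption 1 after subtraction of a multiple of the identity. Theorem 4.3 thus covers the dipolar case $\alpha=3$ and the van der Waals case $\alpha=6$ as they stand.

For $0\le\alpha\le1$, including the Coulomb case, the theorem applies with $V/\mathcal K$ in place of $V$. This keeps the energy per site bounded. We make no claim for the unnormalized model in that range, or for final times that grow with $d$.

### 5.2. Couplings with irregular signs

The smoothness of the kernel cannot be replaced by a bound on its size. Let $n=d/2$, let $(R_{ij})$ be an $n\times n$ Hadamard matrix, and put
$$H=\varepsilon\sum_{i,j=1}^nR_{ij}\,\sigma_i^z\sigma_{n+j}^z,\qquad\varepsilon=d^{-\alpha-2}.$$
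Every coupling is smaller in modulus than the normalized power law in (2.1). Let all spins initially point in the $x$-direction.

At the middle cut, $H\psi_0$ has $n$ singular values equal to $\varepsilon\sqrt n$. Moreover, $\|H\|\le\varepsilon n^{3/2}$, and so
$$\|\psi(T)-\psi_0+\mathrm iTH\psi_0\|\le\tfrac12T^2\varepsilon^2n^{5/2}.$$
For large $d$, every approximation of rank less than $n/2$ therefore has an error of at least
$$T\varepsilon n/\sqrt2-\tfrac12T^2\varepsilon^2n^{5/2}\ge\tfrac14Td^{-\alpha-1}.$$
For these couplings, accuracy $d^{-\alpha-2}$ requires rank at least $d/4$. For the power law itself, rank $O(d^\eta)$ suffices by Theorem 3.1.
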